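# How Much Randomness Does the Set Cover Problem Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demaine, Indyk, Mahabadi and Vakilian showed that random sampling approximates Set Cover, on $n$ elements and $m$ sets, within a constant factor using $\tilde O(mn^{\delta})$ communication, whereas deterministic protocols need $\Omega(mn)$. We determine the trade-off between these extremes when rounds and local computation are unrestricted. Let $2n\le m\le 2^{n^{o(1)}}$. For two parties with $r$ random bits and a ratio $6\le\alpha\le(\frac12-\epsilon)\log n$, the communication complexity is
$$m+mn/2^{\,r+2\alpha}$$
up to a factor $n^{4/\alpha+o(1)}$. For $q\le m/n$ parties, the base $4$ in $2^{2\alpha}=4^\alpha$ becomes $(q/(q-1))^q$.

The upper bound rests on a replacement for element sampling whose failure probability can be lowered to $2^{-m}$ at only a polylogarithmic cost. For $m=\mathrm{poly}(n)$ it also gives non-uniform streaming algorithms with $O(\mathrm{OPT})$ passes. We show that this reliability requires the number of passes to grow with OPT.

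## 1 Introduction

An instance of Set Cover consists of a universe $\mathcal E$ of $n$ elements and sets $S_1,\dots,S_m$ whose union is $\mathcal E$. Let OPT be the least number of these sets that cover $\mathcal E$. An $\alpha$-approximation algorithm returns the indices of a cover with at most $\alpha\cdot\mathrm{OPT}$ sets.

We use the three models of Demaine, Indyk, Mahabadi and Vakilian [11].

1. *Streaming model.* The algorithm reads the sets in several passes. Its space is the number of bits it keeps between consecutive sets.
2. *Two-party model.* Alice and Bob hold half of the sets each and exchange messages.
3. *Multi-party model.* The sets are split evenly among $q$ parties, who talk to a coordinator. A broadcast by the coordinator is charged once. Messages are self-delimiting and the transcript determines who speaks, so we may regard all messages as written on a blackboard.

Demaine et al. gave a constant-factor approximation with $\tilde O(mn^\delta)$ space and communication, for every fixed $\delta>0$. Its main tool is *element sampling*: a small cover of a random set of elements covers most of the universe. They also proved that deterministic protocols need $\Omega(mn)$ bits for every constant ratio.

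Later work improved the algorithm [15,2] and proved lower bounds for randomized algorithms [4,9,2,5]. For deterministic algorithms, [4] gives a one-pass bound of $\Omega(mn/\alpha)$.

These results show that randomness is needed, but they do not say how much. Trying all seeds shows that $r$ random bits save at most a factor $2^r$ (see [7]). In the other direction, Newman's argument [19] reduces any protocol to $\log(mn)+O(1)$ random bits. To our knowledge, no constant-factor protocol with $o(mn)$ communication and fewer than $\log m$ random bits was known.

| Result | Ratio | Random bits | Passes/rounds | Space/communication |
|---|---|---|---|---|
| [11] | $O(4^{1/\delta})$ | unrestricted | $O(4^{1/\delta})$ | $\tilde O(mn^\delta)$ |
| [2], after [15] | $a+\gamma$ | unrestricted | $2a+1$ | $\tilde O(mn^{1/a})$ |
| [20] | $(\frac12-\epsilon)\log n$ | unrestricted | any | $\Omega(m)$ |
| [2] | $\alpha=o(\frac{\log n}{\log\log n})$ | unrestricted | any | $\tilde\Omega(mn^{1/\alpha})$ |
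| [11] | $O(1)$ | $0$ | any | $\Omega(mn)$ |
| Corollary 1 | $(1+\gamma)a$ | $r\le\log n$ | $\tilde O(\mathrm{OPT})$ | $\tilde O(mn/2^{r(1-1/a)})$ |
| Theorem 1 | $\omega(1)\le\alpha\le(\frac12-\epsilon)\log n$ | $r$ | any | $(m+mn/2^{r+2\alpha})\,n^{\pm o(1)}$ |

**Fig. 1.** Earlier and new bounds, for $2n\le m\le\mathrm{poly}(n)$. Here $a\ge2$ is an integer and $\gamma>0$ is a constant. Rows marked "any" concern two-party communication.

**Our results.** We show that the factor $2^r$ is essentially attained. Put
$$c_q=\Big(\frac q{q-1}\Big)^q,$$
so that $c_2=4$ and $c_q$ decreases to $e$. Our main result (Theorem 1) is that the $q$-party communication complexity with $r$ random bits is
$$m+\frac{mn}{2^r\,c_q^{\alpha}}$$
up to a factor $n^{4/\alpha+o(1)}$. This holds for $6\le\alpha\le(1-\epsilon)\log_{c_q}n$ and $qn\le m\le2^{n^{o(1)}}$. Up to that factor, each random bit halves the communication until it reaches $m$. With two parties, one unit of approximation ratio is worth two random bits.

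In particular, $\epsilon\log n$ random bits already give a polynomial saving, although they are too few to name a single element. With $\log n$ bits, however large $m$ is, we match the bound $\tilde O(mn^{1/a})$ of [2].

The protocol comes from a result on failure probability (Theorem 2). Failure probability $2^{-\ell}$ costs $\tilde O(n^{1/a}(m+\ell))$ bits, whereas repeating element sampling costs $\tilde O(n^{1/a}m\ell)$. Few passes cannot achieve this. For $2n\le m\le\mathrm{poly}(n)$, a constant ratio, a constant number of passes and failure probability $2^{-n}$ together force $\Omega(mn)$ space (Theorem 4).

We also show that deterministic streaming algorithms with polylogarithmically many passes have space complexity $\tilde\Theta(mn/e^\alpha)$. This holds for $2\le\alpha\le(1-\epsilon)\ln n$ and $2n\le m\le 2^{n^{o(1)}}$ (Corollary 2).

Our upper bounds have three limitations.

- They use exponential time, and those with few random bits are non-uniform.
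- For constant ratios, a factor $2^{r/a}$ remains between the upper and lower bounds.
- The number of passes grows with OPT. Theorem 4 shows that this is necessary for very small failure probability. We do not know whether it is necessary for few random bits.

**Our techniques.** Element sampling pays up to $m$ bits to learn which sets contain each sampled element, so its success depends on few random choices. Asking whether one given collection of sets covers one given element is far cheaper. We spend our randomness on such queries, and use them to select the elements that are worth learning.

The parties maintain all $k$-tuples of sets that cover the elements learned so far, as in the halving algorithm of learning theory (see [6]). Either a random group of elements eliminates most of these tuples, or many tuples nearly cover the universe. In each case a search by cheap queries finds a witness, with failure probability exponentially small in the number of queries. A union bound over inputs, as in [1,19], then leaves very few seeds.

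The search is a variant of the biased coin problem of Grossman and Moshkovitz [14]. They also used inexpensive amplification to obtain non-uniform derandomization. An additive dependence on $\ell$ was known for testing many equalities [16].

Our first lower bound combines partition systems [12] with a multi-party version of the equality lifting of Loff and Mukhopadhyay [17]. The second runs an adversary, in the spirit of [3], on the nested instances of [9,5]. It finds each nested universe by a shattering argument.

**Preliminaries.** Logarithms are binary, $m\ge n$, and $n$ is sufficiently large. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log m$. Random bits are shared by all parties, and costs are worst-case. Unless stated otherwise, a protocol must succeed with probability at least $2/3$ on every input. As in [11], a streaming algorithm may reread its random string for free.

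We describe the main algorithm in terms of *scans*. A scan does one of the following:

- answers a batch of *queries* of the form "does the tuple $\tau\in[m]^k$ cover the element $e$?";
- collects the *columns* of some elements, that is, the lists of sets containing them;
- counts, for every element, the sets containing it;
- finds a set containing the most elements of a given subset of $\mathcal E$.

A scan takes one pass, or $O(1)$ two-party rounds. Each query, and each entry of a column, costs $\tilde O(1)$ bits. Appendix A gives the implementation in all three models.

## 2 A Protocol with Few Random Bits

**Theorem 1 (Main Theorem).** *Fix $\epsilon>0$. Let $q\ge2$, let $qn\le m\le2^{n^{o(1)}}$, let $6\le\alpha\le(1-\epsilon)\log_{c_q}n$, and let $r\ge0$ be an integer. Put*
$$F=m+\frac{mn}{2^rc_q^\alpha}.$$
*There is a $q$-party $\alpha$-approximation protocol that uses $r$ random bits and $F\cdot n^{4/\alpha+o(1)}$ bits of communication. Every $q$-party $\alpha$-approximation protocol with $r$ random bits needs $F\cdot n^{-o(1)}$ bits, whatever its number of rounds.*

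Section 2.1 develops the replacement for element sampling, and Section 2.2 proves the upper bound. The lower bound is proved in Section 3.1.

### 2.1 Sampling Modules

**Finding a coin.** Suppose that we can draw coins from a distribution, and that a coin's *bias* is its probability of heads. Let $\mu$ be the expected bias. Fix $\theta\in(0,1]$, $\lambda\ge1$ and integers $B\ge2$, $d\ge1$, and put
$$T=\big\lceil 6(4d+2)^2\,(\lambda+\ln(2dB+2))/\theta\big\rceil .$$

The procedure $\mathsf{Low}(\theta,\lambda)$ draws $B^d$ independent coins and places them at the leaves of a complete $B$-ary tree. It then walks down from the root. For each child of the current node it makes $T$ tosses, each of an independently chosen uniform leaf below that child. It moves to the child with the fewest heads, and finally returns the coin at the leaf it reaches.

The procedure $\mathsf{High}(\theta,\lambda)$ is the same, except that it moves to the child with the most heads. Both use $d$ batches of $BT$ tosses.

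**Lemma 1 (Coin Lemma).** *Suppose $B^d\ge T$. Each of the following holds with probability at least $1-e^{-\lambda}$.*

1. *If $\mu\le\theta$, then $\mathsf{Low}$ returns a coin of bias at most $3\theta/2$.*
2. *If $\mu\ge\theta$, then $\mathsf{High}$ returns a coin of bias at least $\theta/2$.*

**Proof:** Write $\langle z\rangle=\min\{z,2\theta\}$ and $\eta=1/(4d+2)$. Let $\hat z$ be the average of at least $T$ independent variables in $[0,1]$, each with mean $z$. Then
$$\Pr\big[\,|\langle\hat z\rangle-\langle z\rangle|>\eta\theta\,\big]\le2e^{-\eta^2\theta T/6}\le\frac{e^{-\lambda}}{dB+1}.\tag{1}$$
For $z\le2\theta$ this follows from Bernstein's inequality, as each variance is at most $2\theta$. For $z>2\theta$ the event requires $\hat z<(1-\eta/2)z$, and the Chernoff bound applies.

Let the *value* of a node be the average bias of the leaves below it. Apply (1) to the value of the root, viewed as an estimate of $\mu$. Apply it also to each of the $dB$ estimates made during the walk, conditioned on the past. With probability at least $1-e^{-\lambda}$, none of these bad events occurs.

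Every internal node has a child whose value is at most its own. Hence each step of $\mathsf{Low}$ increases $\langle\text{value}\rangle$ by at most $2\eta\theta$. The final bias $z$ therefore satisfies
$$\langle z\rangle\le\langle\mu\rangle+(2d+1)\eta\theta=\langle\mu\rangle+\theta/2.$$
If $\mu\le\theta$, the right side is at most $3\theta/2<2\theta$, so $z\le3\theta/2$. In the same way, $\mathsf{High}$ ends with $z\ge\langle z\rangle\ge\langle\mu\rangle-\theta/2$. □

**Shrinking the universe.** From now on let $2\le B\le m$ and $d=\lceil4\log_Bm\rceil$. The procedure in Figure 2 receives a nonempty set $U\subseteq\mathcal E$ known to all parties, an integer $k\le2m$, a number $\varepsilon\in[1/n,1]$, and a confidence parameter $1\le L\le 5m^2$. All its calls to Lemma 1 have $T=\tilde O(m^3)\le B^d$.

> **Reduce**$(U,k,\varepsilon,L)$
>
> Let $G=\lfloor k\log_Bm\rfloor+1$, $\;t=\lceil\ln(12B)/\varepsilon\rceil$, $\;\theta=1/(2B)$ and $X_1=[m]^k$.
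>
> 1. For $i=1,\dots,3G$:
>    - Regard each $R\in U^t$ as a coin. To toss it, draw $\tau$ uniformly from $X_i$, and report heads if $\tau$ covers all of $R$.
>    - Run $\mathsf{Low}(\theta,L/G+3)$ on uniformly drawn $R$, obtaining $R_i$.
>    - Collect the columns of $R_i$, and let $X_{i+1}=\{\tau\in X_i:\tau\text{ covers }R_i\}$.
>    - If $X_{i+1}=\emptyset$, return `None`.
> 2. Regard each tuple $\tau$ as a coin. To toss it, draw $R$ uniformly from $U^t$, and report heads if $\tau$ covers $R$. Draw coins by choosing $i\in[3G]$ uniformly and then $\tau\in X_i$ uniformly. Run $\mathsf{High}(\theta/3,L)$, obtaining $\tau^*$.
> 3. Query $\tau^*$ on every element of $U$. Return $\tau^*$ if it misses at most $\varepsilon|U|$ elements, and `Fail` otherwise.

**Fig. 2.** The replacement for element sampling.

Drawing tuples and samples needs no communication, because each $X_i$ is determined by the columns already collected.

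**Lemma 2 (Reduction Lemma).** *Reduce returns `None` only if $\mathrm{OPT}>k$, and it returns `Fail` with probability at most $2e^{-L}$. It makes $O(k(\log_Bm)^2)$ scans. If every element of $U$ lies in at most $f$ sets, its total number of queries and column entries is*
$$\tilde O\big(n+(B^2(L+k)+kf)/\varepsilon\big).$$

**Proof:** A $k$-tuple covering $U$ belongs to every $X_i$, which gives the first claim.

Let $\mu_i$ be the probability that a uniform $\tau\in X_i$ covers a uniform $R\in U^t$. Call iteration $i$ *productive* if $|X_{i+1}|\le|X_i|/B$. Call it *unlucky* if $\mu_i\le\theta$ and it is not productive.

The bias of $R_i$ is $|X_{i+1}|/|X_i|$, and $3\theta/2\le1/B$. By Lemma 1, conditioned on any history, an iteration is unlucky with probability at most $e^{-L/G-3}$. So the probability of at least $G$ unlucky iterations is at most
$$2^{3G}e^{-L-3G}\le e^{-L}.$$

Suppose that Step 2 is reached with fewer than $G$ unlucky iterations. Since $m^k/B^G<1$, fewer than $G$ iterations were productive. Thus $\mu_i>\theta$ for at least $G$ values of $i$, and the coins of Step 2 have expected bias at least $\theta/3$.

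With probability at least $1-e^{-L}$, the bias of $\tau^*$ is then at least $\theta/6=1/(12B)$. If $\tau^*$ misses a fraction $u$ of $U$, its bias is $(1-u)^t\le e^{-ut}$. Hence $u\le\ln(12B)/t\le\varepsilon$, and Step 3 accepts.

There are $O(Gd)$ scans. Step 1 makes $3G\cdot\tilde O(B^2(L/G+1))$ tosses, and Step 2 makes $\tilde O(B^2L)$. Each toss consists of $t$ queries. The collected columns have at most $3Gtf$ entries, and Step 3 makes at most $n$ queries. □

### 2.2 The Protocol

**Theorem 2.** *Fix $\gamma\in(0,1]$. Let $2\le a\le\log m$ and $2\le B\le m$ be integers, and let $1\le\ell\le4mn$. There is an algorithm that either returns a $(1+\gamma)a$-approximate cover or reports failure, the latter with probability at most $2^{-\ell}$. It takes $O(a\cdot\mathrm{OPT}\cdot(\log_Bm)^2)$ passes or two-party rounds. Its space and its total two-party communication are*
$$\tilde O\big(B^2\,(mn)^{1/a}(m+\ell)^{1-1/a}\big).$$
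*With $q$ parties the communication grows by $\tilde O(qn)$.*

**Proof:** Let
$$\gamma'=\gamma/3,\qquad\varepsilon=\min\Big\{1,\Big(\frac{m+\ell}{mn}\Big)^{1/a}\Big\},\qquad L=\ell+\ln m.$$
Count the sets containing each element. Then try the guesses $k_1=1$ and $k_{j+1}=\lfloor(1+\gamma')(k_j+1)\rfloor$ in turn. For a guess $k$, start afresh and do the following.

1. Let $s=\lfloor\gamma'k\rfloor$. Put $f=m\ln(2n)/s$ if $s\ge1$, and $f=m$ otherwise. Greedily cover the elements that lie in more than $f$ sets. Let $U$ consist of the other elements.
2. Repeat $a-1$ times, or until $U$ is empty: call Reduce$(U,k,\varepsilon,L)$, select the returned tuple, and remove the elements it covers from $U$. On `None`, go to the next guess. On `Fail`, stop and report failure.
3. Collect the columns of $U$. If at most $k$ sets cover $U$, select them and return all selected sets. Otherwise go to the next guess.

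Step 1 is a deterministic form of the set sampling in [11]. Each greedy choice covers at least an $f/m$ fraction of the remaining frequent elements. Since $ne^{-sf/m}<1$ when $s\ge1$, it selects at most $s$ sets. When $s=0$ there are no frequent elements. In both cases $kf=\tilde O(m)$.

A guess $k$ is abandoned only if $\mathrm{OPT}\ge k+1$. Hence every guess that is reached is at most $(1+\gamma')\mathrm{OPT}$. A returned cover has size at most $(a+\gamma')k\le(1+\gamma)a\cdot\mathrm{OPT}$.

The guesses grow geometrically, so there are $O(\log n)$ of them and their sum is $O(\mathrm{OPT})$. This gives the number of scans. The failure probability is at most $O(a\log n)\,e^{-L}\le2^{-\ell}$.

By Lemma 2, Step 2 costs $\tilde O(B^2(m+\ell)/\varepsilon)$ bits. Step 3 costs $\tilde O(mn\varepsilon^{a-1})$ bits. Both are within the claimed bound by the choice of $\varepsilon$. □

**Corollary 1.** *For every integer $0\le r\le\log n$, there is a non-uniform version of this algorithm that uses $r$ random bits and fails with probability at most $1/3$. Its space and two-party communication are*
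$$\tilde O\big(B^2\,mn/2^{\,r(1-1/a)}\big).$$
*The other guarantees of Theorem 2 are unchanged.*

**Proof:** Let $N=2^r$ and $\ell=3mn/N+4$. Draw $N$ independent random strings for the algorithm of Theorem 2. A fixed input fails on at least $N/3$ of them with probability at most $2^N2^{-\ell N/3}<2^{-mn}$.

There are at most $2^{mn}$ inputs, so some list of $N$ strings works for all inputs. Build this list into the algorithm, and use the $r$ bits to choose an entry. The cost follows from $m+\ell=O(mn/2^r)$. □

For example, let $m=\mathrm{poly}(n)$, fix $\delta\in(0,1]$, and take $a=\lceil2/\delta\rceil$ and $B=\lceil n^{\delta/4}\rceil$. This gives a constant ratio in $O(\mathrm{OPT})$ passes and $\tilde O(n^\delta\cdot mn/2^r)$ space.

To benefit from a larger ratio we first shrink the universe greedily, as is done for exponential-time approximation in [10]. Here each party may offer several sets at once.

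**Lemma 3.** *For every $\beta\ge0$, a deterministic $q$-party protocol with $\tilde O(qn)$ communication selects at most $(\beta+2)\mathrm{OPT}$ sets that leave at most $nc_q^{-\beta}$ elements uncovered.*

**Proof:** Suppose that a nonempty collection $\mathcal C$ covers a fraction $x$ of the currently uncovered elements. Define its *rate* as $-\ln(1-x)/|\mathcal C|$, which is infinite if $x=1$.

For each power of two $k<2n$, run the following process. Every party offers a collection of at most $k$ of its own sets with maximum rate, preferring smaller collections in a tie. The best offer is selected, and the newly covered elements are announced. This repeats until at most $nc_q^{-\beta}$ elements remain. The protocol returns the smallest outcome over all $k$.

An offer is described by two integers, and every selected set covers a new element. So the total cost is $\tilde O(qn)$.

Consider the run with $\mathrm{OPT}\le k<2\,\mathrm{OPT}$. At any step, let party $i$'s share of an optimal cover contain a fraction $x_i$ of the uncovered elements. Then $\sum_ix_i\ge1$, and the AM–GM inequality gives
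$$\prod_i(1-x_i)\le(1-1/q)^q=1/c_q.$$
The shares have total size OPT, so one of them has rate at least $(\ln c_q)/\mathrm{OPT}$. Consequently the steps before the last select at most $\beta\cdot\mathrm{OPT}$ sets in total. The last step selects fewer than $2\,\mathrm{OPT}$. □

**Proof of the upper bound in Theorem 1:** Let
$$a=\min\big\{\lfloor(\alpha-2)/2\rfloor,\ \lceil\sqrt{\log n}\,\rceil\big\},\qquad\beta=\alpha-2a-2.$$
Then $a\ge2$, $\beta\ge0$, $1/a\le4/\alpha+o(1)$ and $c_q^{2a+2}=n^{o(1)}$.

Apply Lemma 3, and restrict the instance to $n'=\lfloor nc_q^{-\beta}\rfloor$ elements that include all uncovered ones. Apply Corollary 1 to this instance, with $\gamma=1$, $B=2$ and $\min\{r,\lfloor\log n'\rfloor\}$ random bits. The ratio is at most $\beta+2+2a=\alpha$. The communication is
$$\tilde O\big(qn+n^{1/a}(m+mn'/2^r)\big)\le F\cdot n^{4/\alpha+o(1)}.\qquad\square$$

## 3 Lower Bounds

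### 3.1 Any Number of Rounds

We reduce from a disjunction of copies of the equal-versus-distinct problem studied in [8].

**Definition 1.** *In $\mathrm{EQ}(k,b,N)$, party $i\in[k]$ holds $x^i\in[N]^b$. In a yes-instance, $x^1_u=\dots=x^k_u$ for some coordinate $u$. In a no-instance, $x^1_u,\dots,x^k_u$ are pairwise distinct for every $u$.*

The next proof adapts the thickness method of [22,17] to $k$ parties.

**Lemma 4.** *Let $k\ge2$, $N>k$ and $h=\lceil kb\ln N\rceil$. If $4bh\le\sqrt N$, every deterministic blackboard protocol for $\mathrm{EQ}(k,b,N)$ uses at least $\frac b4\log N$ bits.*

**Proof:** Let $I\subseteq[b]$, $D\subseteq[N]^I$ and $u\in I$. Write $D_{-u}$ for the projection of $D$ that deletes coordinate $u$. The nonempty fibers of this projection are the *$u$-lines* of $D$. Call $D$ *thick* if all its lines, in all directions, have at least $h$ points.

An adversary maintains a partial transcript, a set $I$, a nonempty thick set $D\subseteq[N]^I$, and colorings $\chi_u:[N]\to[k]$ for $u\notin I$. They satisfy the following invariant.

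> For every $y\in D$, each party $i$ has a *witness*: an input $x^i$ that is consistent with the transcript, agrees with $y$ on $I$, and has $\chi_u(x_u^i)=i$ for all $u\notin I$.

Initially $I=[b]$ and $D=[N]^b$. The adversary has two moves.

*Removing a coordinate $u\in I$.* Under a random coloring $\chi_u$, the probability that some $u$-line misses a color is at most $N^{b-1}ke^{-h/k}<1$. Fix a coloring for which this does not happen, and replace $D$ by $D_{-u}$. Party $i$ inherits its witness from a point of color $i$ on the corresponding line. A projection of a thick set is thick, so the invariant is preserved.

*Sending a bit.* This move is allowed when $|D|\ge4bh|D_{-u}|$ for all $u\in I$. Fix a witness of the next speaker for each $y\in D$, and keep the points whose witnesses send the more common bit. Then repeatedly delete lines with fewer than $h$ points. This deletes at most $h\sum_u|D_{-u}|\le|D|/4$ points. A thick set of size at least $|D|/4$ remains.

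The adversary sends a bit whenever that is allowed. Otherwise it removes a coordinate that violates the condition. The density $|D|/N^{|I|}$ starts at $1$ and never exceeds $1$. A bit divides it by at most $4$, and such a removal multiplies it by at least $N/(4bh)\ge\sqrt N$.

If the protocol uses fewer than $\frac b4\log N$ bits, it therefore ends with $I\ne\emptyset$. The witnesses of any $y\in D$ then form a yes-instance. Removing all remaining coordinates yields witnesses that form a no-instance with the same transcript. This is a contradiction. □

**Theorem 3.** *Let $2\le k\le q\le m$, $m\ge2n$ and $\alpha\ge1$. Suppose that $\nu=n(1-1/k)^{\alpha k}$ is at least $400\alpha k\ln m$. Every $q$-party protocol that distinguishes $\mathrm{OPT}\le k$ from $\mathrm{OPT}>\alpha k$ with $r$ random bits communicates*
$$\Omega\Big(\frac m{k^2}+\frac{m\nu}{2^r\alpha k^2}\Big)$$
*bits.*

**Proof:** Merge the parties into $k$ groups, each holding at least $b=\lfloor m/(4k)\rfloor$ sets. Let $N=\lfloor e^{\nu/(32\alpha k)}\rfloor\ge m^{12}$. For each $(u,z)\in[b]\times[N]$, choose an independent uniform partition of $\mathcal E$ into $k$ labeled parts.

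Fix at most $\alpha k$ parts from distinct partitions. They leave at least $\nu$ elements uncovered in expectation, and fewer than $\nu/2$ with probability at most $e^{-\nu/8}$. There are at most $(mN)^{\alpha k}<e^{\nu/8}$ such choices. So we can fix partitions for which every choice leaves at least $\nu/2>\alpha k$ elements uncovered.

Given an instance of $\mathrm{EQ}(k,b,N)$, group $i$ takes part $i$ of partition $(u,x_u^i)$ for each $u$. The other sets are fixed: they are the $n$ singletons and copies of the empty set. A yes-instance has $\mathrm{OPT}\le k$. In a no-instance all parts come from distinct partitions, so $\mathrm{OPT}>\alpha k$.

Running all $2^r$ seeds and taking the majority gives a deterministic protocol. Lemma 4 applies because $4bh\le m^2\ln N\le\sqrt N$, and it gives the second term.

For the first term we argue as in [20,18]. In promise disjointness, $k$ parties hold sets $Y_i\subseteq[b]$ that are either pairwise disjoint, or disjoint apart from one element common to all. Distinguishing these cases takes $\Omega(b/k)$ bits of randomized blackboard communication [13]. Setting $x_u^i=k+1$ for $u\in Y_i$, and $x_u^i=i$ otherwise, reduces that problem to $\mathrm{EQ}(k,b,N)$. □

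**Proof of the lower bound in Theorem 1:** Take $k=\min\{q,\lceil\alpha\rceil+1\}$. If $k=q$, then $\nu=nc_q^{-\alpha}$. Otherwise
$$\nu\ge ne^{-\alpha k/(k-1)}\ge ne^{-\alpha-1}\ge nc_q^{-\alpha}/e.$$
In both cases $\nu\ge n^\epsilon/e$, while $\alpha k^2\ln m=n^{o(1)}$. Theorem 3 gives the claim. □

**Corollary 2.** *Fix $\epsilon>0$, and let $2n\le m\le2^{n^{o(1)}}$ and $2\le\alpha\le(1-\epsilon)\ln n$. Every $p$-pass $\alpha$-approximation algorithm with $r$ random bits needs $\tilde\Omega(mn/(p2^re^\alpha))$ space. There is a deterministic one with $\lceil\alpha^2\rceil$ passes and $\tilde O(mn/e^\alpha)$ space.*

**Proof:** For the lower bound, $k=\lceil\alpha\rceil+1$ parties simulate the algorithm by writing $pk$ memory states, and Theorem 3 applies.

For the upper bound we use decreasing thresholds, as in [9]. Let $p=\lceil\alpha^2\rceil$, $g=1+(\alpha-2)/p$ and $t_j=n/g^j$. In pass $j$, select each set that has at least $t_j$ uncovered elements when it arrives. The number $u_j$ of elements uncovered after $j$ passes is at most $t_j\mathrm{OPT}$. So the number of selected sets is at most
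$$\sum_{j=1}^p\frac{u_{j-1}-u_j}{t_j}\le\frac{u_0}{t_1}+\sum_{j=1}^{p-1}\frac{(g-1)u_j}{t_j}\le(\alpha-1)\mathrm{OPT}.$$
In the last pass, also store the uncovered part of each rejected set. It has fewer than $t_p\le ne^{3-\alpha}$ elements. Finally, complete the cover optimally. □

### 3.2 Few Passes

The cost in Theorem 2 depends on $m+\ell$. With few passes, the product $m\ell$ is unavoidable until $\ell$ reaches $n$.

**Theorem 4.** *Let $p\ge1$, $\alpha\ge1$, $m\ge2n$ and $n_0=\min\{n,\lfloor\ell/(p+1)\rfloor-3\}$. Suppose that $n_0\ge(300\alpha)^{p+1}\ln m$. Every $p$-pass algorithm, and every $p$-message two-party protocol, that distinguishes $\mathrm{OPT}\le p+1$ from $\mathrm{OPT}>\alpha(p+1)$ with error at most $2^{-\ell}$ uses $\Omega(mn_0/(300\alpha)^p)$ bits.*

We use Pajor's form of the Sauer–Shelah lemma [21]. A family $\mathcal P$ *shatters* $W$ if every subset of $W$ equals $P\cap W$ for some $P\in\mathcal P$. The lemma states that $\mathcal P$ shatters at least $|\mathcal P|$ sets.

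**Proof:** Duplicating an element preserves OPT, so we may assume $n=n_0$. Put
$$K=\lfloor\alpha(p+1)\rfloor,\qquad b=\Big\lfloor\frac m{4p}\Big\rfloor,\qquad w=\frac n{2(36\alpha)^p}.$$
The hypothesis gives $w\ge150\cdot8^p\alpha\ln m$. In particular, $w\ge96p^2$ and $m^{p+K}\le e^{w/4}$.

*The instances.* Take a block $I_0=\{v_0\}$ and disjoint blocks $I_1,\dots,I_p$ of $b$ indices each. Each index $v$ in a block has a fixed container $V_v$, and $S_v$ is an arbitrary subset of $V_v$. We let $V_{v_0}=\mathcal E$. The remaining sets are the singletons and empty sets. A *cell* is a set
$$Z=(V_{v_1}\cap\dots\cap V_{v_p})\setminus\bigcup_{v\in J}V_v,$$
where $v_j\in I_j$ and $J$ consists of at most $K$ other indices from $I_1,\dots,I_p$.

Put each element into each container other than $V_{v_0}$ independently with probability $\rho=p/(p+K)$. Since $\rho\ge1/(3\alpha)$ and $(1-\rho)^K\ge e^{-p}$, a cell has expected size at least $n/(9\alpha)^p=2\cdot4^pw$. It has fewer than $4^pw$ elements with probability at most $e^{-w}$. There are at most $m^{p+K}$ cells, so we can fix containers for which all cells have at least $4^pw$ elements.

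*Phases.* In both models we obtain a blackboard protocol with phases $0,\dots,p$. Consecutive blocks have different owners, and the owner of $I_j$ is silent in phase $j$.

For two parties, the phases are the $p$ messages followed by the answer. Block $I_j$ goes to the party that does not speak in phase $j$.

For streaming, order the blocks as $I_p,\dots,I_0$, and give each block to its own party, who writes the memory state after reading it. For $1\le j\le p$, phase $j$ starts just after the owner of $I_j$ speaks in pass $j$.

We show that such a protocol needs more than $C=bw/(32(p+1))$ bits. This proves the theorem, because the streaming simulation writes $p(p+1)$ states and $p^4=O(8^p)$.

*The adversary.* Suppose that $C$ bits suffice. Fix the random string so that the protocol errs on at most a $2^{-\ell}$ fraction of the instances. We maintain a rectangle $Q$ of instances, initially all of them.

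Say that $W\subseteq V_v$ is *free for $v$* if each subset of $W$ equals $S_v\cap W$ on at least a $2^{-n-1}$ fraction of $Q$. This property depends only on the side of $Q$ that belongs to the owner of $v$.

We construct indices $v_j\in I_j$ and sets $\mathcal E=W_0\supseteq\dots\supseteq W_p$. At the start of phase $j$ they satisfy:

- (a) $W_j$ is free for $v_j$;
- (b) $|Z\cap W_j|\ge4^{p-j}w$ for every cell $Z$ whose first $j$ indices are $v_1,\dots,v_j$;
- (c) $S_{v_i}\cap W_i=W_i\setminus W_{i+1}$ throughout $Q$, for every $i<j$.

These conditions hold for $j=0$. The messages of phase $j$ split $Q$ into at most $2^C$ rectangles. By Markov's inequality, one of them has relative size at least $2^{-C-2}$ and at most twice the error fraction of $Q$. Replace $Q$ by this rectangle. Condition (a) persists, because the owner of $I_j$ was silent.

If $j<p$, we next choose $v_{j+1}$ and $W_{j+1}$ as described below. We then restrict $Q$ to the instances with $S_{v_j}\cap W_j=W_j\setminus W_{j+1}$. By (a), this keeps at least a $2^{-n-1}$ fraction of $Q$. It does not change the side belonging to the owner of $I_{j+1}$.

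*Choosing $W_{j+1}$.* The density of $Q$ is always at least $2^{-b\sigma}$, where
$$\sigma=\frac{(p+1)(C+2)+p(n+1)}b\le\frac w{32}+8p^2.$$
By subadditivity of entropy, some $v_{j+1}\in I_{j+1}$ has $H(S_{v_{j+1}})\ge|V_{v_{j+1}}|-\sigma$ for a uniform instance in $Q$. Let $A=W_j\cap V_{v_{j+1}}$. Then $S_{v_{j+1}}\cap A$ has entropy at least $|A|-\sigma$.

Let $\mathcal P$ consist of the values of $S_{v_{j+1}}\cap A$ that have probability at least $2^{-|A|-1}$. Their total probability $\pi$ is at least $1/2$, and
$$|A|-\sigma\le1+\pi\log|\mathcal P|+(1-\pi)|A|.$$
Hence $|\mathcal P|\ge2^{|A|-2\sigma-2}\ge2^{|A|-w/4}$. Every set shattered by $\mathcal P$ is free for $v_{j+1}$. By Pajor's lemma, a uniform subset of $A$ is therefore free with probability at least $2^{-w/4}$.

Each cell that begins with $v_1,\dots,v_{j+1}$ has at least $4^{p-j}w\ge4w$ elements in $A$. A uniform subset of $A$ keeps less than a quarter of them with probability at most $e^{-w/2}$. So it violates (b) with probability at most $e^{-w/4}<2^{-w/4}$. Some subset $W_{j+1}\subseteq A$ thus satisfies both (a) and (b).

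*The contradiction.* After phase $p$, the answer is constant on $Q$. If $S_{v_p}\supseteq W_p$, then $S_{v_0},\dots,S_{v_p}$ form a cover by (c).

If $S_{v_p}\cap W_p=\emptyset$, none of these $p+1$ sets meets $W_p$. By (b), any $K$ other containers miss at least $w>K$ elements of $W_p$. So $\mathrm{OPT}>K$, even with the singletons, and hence $\mathrm{OPT}>\alpha(p+1)$.

By (a), the protocol therefore errs on at least a $2^{-n-1}$ fraction of $Q$. Our construction keeps this fraction at most $2^{-\ell}\cdot2^{p+1}\cdot2^{p(n+1)}$. It follows that $\ell\le(p+1)(n+2)$, contrary to the definition of $n_0$. □

## A Implementing the Scans

**Communication.** In each scan the parties speak in turn, and the coordinator relays what they say.

1. *Queries.* All parties know the batch, since it is determined by the transcript and the random string. Each party lists the queries that its own sets answer positively and that nobody has listed yet. This costs $\tilde O(1)$ bits per query and $O(1)$ bits per party.
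2. *Columns.* Each party lists the incidences between its sets and the requested elements. This costs $\tilde O(1)$ bits per entry and $O(1)$ bits per party.
3. *Counting.* Each party sends $n$ counters. This is done once and costs $\tilde O(qn)$ bits.
4. *Greedy choice.* Each party reports its best count, and the winner announces its set's index and the newly covered elements. For one guess $k$, these steps cost $\tilde O(qk+n)$ bits in total.

The algorithm of Theorem 2 makes $\tilde O(n)$ scans. Everything other than queries and column entries therefore costs $\tilde O(qn)$ bits. For $q=2$ this is absorbed by the main term, since $m\ge n$.

**Streaming.** The algorithm stores the counters, the current subsets of $\mathcal E$, the selected indices, the samples $R_i$ with their columns, and its position in the search tree. During a batch it also stores one bit per query. That bit is set when a set belonging to the query's tuple arrives and contains the query's element.

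The families $X_i$, the coins and the queries themselves are not stored. They are recomputed when needed from the stored data and the random string. The space is thus within the bound of Theorem 2.
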